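# Timing Data Offloading to Cancel the Bias of Federated Learning in Fog Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fog devices can hand training data to their neighbors, which shrinks the bias of federated averaging by making local data more alike. We ask whether offloading can *cancel* this bias, and how many links that takes. Consider $n$ devices, each processing data from at most $\Delta\le n/2$ sources, with step size $\eta$ and a fixed aggregation period $\tau$. If each device's mix of data stays constant between aggregations, the best worst-case bias is $\Theta(\eta/\Delta)$. If the mix may change between time slots, the optimum remains $\Theta(\eta/\Delta)$ below $\sqrt n$ sources, but falls to $\Theta(\eta^2/\Delta)$ at a constant multiple of $\sqrt n$. The learning algorithm is unchanged, and the schedule uses no information about the losses. The fewest sources that permit second-order bias is $(1+o(1))\sqrt n$, and projective planes are exactly optimal. For least squares, bias of order $\eta^k$ takes $\Theta(n^{1-1/k})$ sources for $2\le k\le\tau$, and the bias disappears at $\Theta(n^{1-1/\tau})$.

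## I. Introduction

Factories, vehicles and wearable devices increasingly train models where their data is produced. The usual method is federated averaging (FedAvg) [2], in which each device takes $\tau$ gradient steps before a server averages the results. When devices observe different distributions, FedAvg with step size $\eta$ generally settles at a distance of order $\eta$ from the optimum [3], [4].

Wang et al. [1] added a new control to this process. In each time slot, a device may process its fresh data, discard it, or offload it over one link. They optimize these decisions for resource cost, and observe experimentally that offloading also makes local datasets more similar. Their model lets the offloading pattern change between two aggregations, but their error costs see only how much data is processed or discarded. This leaves a question: *On which networks can the timing of offloads cancel the bias of FedAvg?*

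### A. Offloading Schedules in Fog Environments

A device can use the same link volumes in two ways.

**Static offloading** blends the neighbors' data in the same proportions in every slot. The device then has one local objective, which differs from the global one unless the device hears from everybody.

**Timed offloading** draws on different neighbors in different slots. The leading term of the bias pairs a gradient from one slot with a Hessian from a later slot. It cancels if, across devices, these two slots are uncorrelated. No device has to hear from everybody, but every *pair* of sources must meet at some device. Since $n$ devices with $\Delta$ sources each see about $n\Delta^2$ pairs, this points to a transition near $\Delta=\sqrt n$.

### B. Outline and Summary of Contributions

Section II reviews earlier work. Our contributions are as follows.

**Order conditions** (Section III). Every schedule with small bias, even an aperiodic one tuned to $\eta$, must have nearly uncorrelated slots on average (Theorem 1).

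**Optimal bias** (Sections IV-A and IV-B). We prove matching bounds in $\eta$ and $\Delta$ on both sides of the transition (Theorems 2 and 3). On each fixed network, the best bias is $\Theta(\eta)$, $\Theta(\eta^2)$ or zero, and we characterize the three cases (Theorem 4).

**Optimal topologies** (Sections IV-C and IV-D). We locate the transition sharply (Theorem 5). For least squares we find a sequence of further transitions, ending in exact convergence (Theorem 6). Section V solves a four-device example.

## II. Related Work

We compare our results with work on (i) the bias of federated learning and (ii) data movement.

### A. Bias in Federated Learning

Li et al. [3] showed that a constant step size leaves FedAvg at distance $\Omega(\eta)$ from the optimum. Mangold et al. [4] computed the leading coefficient, and our expansion (5) is the time-varying form of theirs. Recent work sharpens fixed-point errors [5] and convergence rates [6] for a fixed assignment of data to devices. The leading bias can be removed by changing the algorithm, through control variates [7] or extrapolation between two step sizes [4]. We keep the algorithm fixed and determine what the network can do.

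### B. Offloading and Shuffling

Data sharing has been analyzed through similarity. Zhao et al. [8] distribute a common dataset. Li et al. [9] show that shuffling a fraction $f$ of the data scales the squared gradient dissimilarity by $(1-f)^2$. Wang et al. [10] optimize offloading using estimated dataset similarities. These guarantees improve the coefficient of the bias but not its order in $\eta$. Theorem 2 shows that this is unavoidable for static offloading, and Theorem 3 gains a full order.

Two works are closer in using the order of the data. Kamp et al. [11] randomly permute models among all clients between aggregations, which amounts to offloading on a complete graph. Yun et al. [12] coordinate local shuffles to obtain faster rates for nearly homogeneous clients. Neither considers which links are needed.

Our constructions use standard pairwise and $k$-wise independent families, also known as orthogonal arrays [13]. Such arrays cancel interaction terms in quantum control [14], and projective planes give the $\sqrt n$ quorums of [15]. The row-and-column pattern in Section V is used for model averaging in [16]. To our knowledge, the connection to offloading and the resulting bounds are new.

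## III. Model and Problem Formulation

We describe the network (Section III-A) and the learning process (Section III-B), and then derive conditions that every accurate schedule must meet (Section III-C).

### A. Fog System Model

We use the model of [1] with equal data rates. Each device in $V=\{1,\dots,n\}$, $n\ge2$, collects one unit of data per slot. Data moves at most one hop and is used at most once.

*1) Network.* Let $N_j\subseteq V$ be the nonempty set of devices whose data $j$ may process, counting $j$ itself if it uses its own data. We assume $\bigcup_jN_j=V$. The *fan-in* is $\max_j|N_j|$. A *hub* is a device with $N_j=V$.

*2) Rounds.* A round has $\tau\ge2$ slots. In slot $t$, device $j$ processes an amount $a_{ij}(t)$ of data from $i\in N_j$. A device either works in every slot of a round or sits the round out. Without this rule, idling would simply reduce $\tau$.

Normalizing $(a_{ij}(t))_i$ gives a probability vector $x^j_t$, the device's *mixture*. As in [1], its aggregation weight $\pi_j$ is proportional to the amount it processes in the round. We write $x_1,\dots,x_\tau$ for the mixtures of a device drawn from $\pi$, and $\mathbb E$ for the corresponding expectation. Let $p=(1/n,\dots,1/n)$. A round is *balanced* if $\mathbb Ex_t=p$ for every $t$.

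Any weights and mixtures can be realized by $a_{ij}(t)=\kappa\pi_jx^j_t(i)$ with $\kappa$ small enough, discarding the remaining data. For balanced rounds, $\kappa=n$ uses all the data. Offloaded data arrives one slot late in [1], so this choice is feasible as it stands if each $a_{ii}(t)$ is constant in time. Otherwise it is feasible after scaling by $1/(1+\max_{i,t}a_{ii}(t))\ge1/2$.

*3) Schedules.* A schedule is an infinite sequence of rounds. It may depend on $\eta$, but not on the losses. It is *static* if $x_1=\dots=x_\tau$ in every round.

### B. Machine Learning Model

Let $L_i$ be the expected loss on data from device $i$. Choose coordinates so that the minimizer of $\frac1n\sum_iL_i$ is $w^\star=0$. Fix $0<\mu<\beta$ and $\rho,\zeta>0$. Losses, in any dimension, are *admissible* if $\mu I\preceq\nabla^2L_i\preceq\beta I$, each Hessian is $\rho$-Lipschitz, and $\|\nabla L_i(0)\|\le\zeta$. Throughout, $0<\eta\le1/\beta$. Unless stated otherwise, constants, including $c,C>0$, depend only on $\mu,\beta,\rho,\zeta,\tau$.

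A local step and a round act as
$$T_x(w)=w-\eta\sum_ix(i)\nabla L_i(w),\qquad \Phi(w)=\mathbb E\,T_{x_\tau}\circ\dots\circ T_{x_1}(w).\tag{1}$$
The server iterates are $w_{r+1}=\Phi_r(w_r)$. We use exact gradients to isolate the effect of heterogeneity. For least squares with fresh finite batches, the mean iterate obeys the same recursion.

Each $T_x$ is $(1-\eta\mu)$-Lipschitz and $T_x-\mathrm{id}$ is $\eta\beta$-Lipschitz. Hence
$$\mathrm{Lip}(\Phi)\le(1-\eta\mu)^\tau,\qquad \mathrm{Lip}(\Phi-\mathrm{id})\le\eta\tau\beta.\tag{2}$$
Since $\|\Phi(0)\|\le\eta\tau\zeta$, the iterates are bounded. The *bias* of a schedule is
$$\mathcal E=\sup_{\text{admissible losses}}\ \limsup_{r\to\infty}\|w_r\|,$$
which does not depend on $w_0$. Restricting the supremum to quadratic losses gives $\mathcal E_Q\le\mathcal E$.

### C. Order Conditions for Offloading

Put $g_i=\nabla L_i(0)$ and $H_i=\nabla^2L_i(0)$. Write $g(x)=\sum_ix(i)g_i$ and $H(x)=\sum_ix(i)H_i$, so that $g(p)=0$. For quadratic losses, multiplying out gives
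$$T_{x_\tau}\circ\dots\circ T_{x_1}(0)=\sum_{l=1}^\tau(-\eta)^l\sum_{t_1<\dots<t_l}H(x_{t_l})\cdots H(x_{t_2})\,g(x_{t_1}).\tag{3}$$
Accordingly, we define the moments of a round by
$$M_k=\binom\tau k^{-1}\sum_{t_1<\dots<t_k}\mathbb E[x_{t_1}\otimes\dots\otimes x_{t_k}].\tag{4}$$
For general admissible losses, the $t$th local iterate from $0$ is $-\eta\sum_{t'\le t}g(x_{t'})+O(\eta^2)$. Taylor's theorem then gives
$$\Phi(0)=-\eta\tau g(M_1)+\eta^2\binom\tau2\sum_{i,i'}M_2(i,i')H_{i'}g_i+O(\eta^3).\tag{5}$$

To treat a whole schedule, average the laws of $(x_1,\dots,x_\tau)$ over the first $R$ rounds and fix a weak limit point as $R\to\infty$. Denote its expectation by $\bar{\mathbb E}$ and its moments by $\bar M_k$. Under this law the $\tau$ mixtures are still supported in a common $N_j$, and they are equal if the schedule is static.

By (2), $w_{r+1}-w_r$ differs from $\Phi_r(0)$ by at most $\eta\tau\beta\|w_r\|$. These increments telescope, so
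$$\big\|\bar{\mathbb E}\,T_{x_\tau}\circ\dots\circ T_{x_1}(0)\big\|\le\eta\tau\beta\limsup_r\|w_r\|.\tag{6}$$
For a tensor $A$, let $\|A\|_*=\max|A(h_1,\dots,h_k)|$ over $h_1,\dots,h_k\in[-1,1]^n$.

**Theorem 1 (Order conditions).** *For every schedule and $1\le k\le\tau$,*
$$\mathcal E_Q\ge c\,\eta^{k-1}\,\|\bar M_k-p^{\otimes k}\|_*.$$

*Proof.* See Appendix A. Tridiagonal Hessians isolate the $k$th term of (3), which forces the first index of $\bar M_k$ to be nearly independent of the others. An identity between $\bar M_k$ and $\bar M_{k-1}$ extends this to every index. ∎

## IV. Analysis of Offloading Schedules

We first prove limits on all schedules (Section IV-A) and construct schedules that attain them (Section IV-B). We then find the sparsest suitable networks (Section IV-C) and specialize to least squares (Section IV-D).

### A. Limits of Offloading

**Theorem 2 (Lower bounds).** *Suppose the fan-in is at most $\Delta$. Every static schedule satisfies*
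$$\mathcal E\ge c\eta\Big(\frac1\Delta-\frac1n\Big).\tag{7}$$
*Every schedule satisfies*
$$\mathcal E\ge c\eta\Big(\frac{\tau-\Delta}{(\tau-1)\Delta}-\frac1n\Big),\tag{8}$$
$$\mathcal E\ge \frac{c\eta}\Delta\Big(1-\frac{\Delta^2-\Delta+1}n\Big),\tag{9}$$
$$\mathcal E\ge c\eta^2\Big(\frac1\Delta-\frac1n\Big).\tag{10}$$

*Proof.* See Appendix B. The first three bounds apply Theorem 1 to the trace and the sparsity of $\bar M_2$. The last uses a nonquadratic term of constant sign, which no ordering can cancel. ∎

### B. Optimal Schedules

We begin with a guarantee for a single round that is repeated forever.

**Lemma 1 (Repeated rounds).** *Suppose the round is balanced and*
$$\mathbb E\langle h,x_t-p\rangle^2\le\lambda\|h\|^2/n\quad\text{for all }h\in\mathbb R^n\text{ and all }t.\tag{11}$$
*Then $\|w_r\|\le(1-\eta\mu)^{\tau r}\|w_0\|+B$, where $B=\frac{\lambda\zeta}\mu\big(\beta\eta\tau+\frac12\rho\zeta\eta^2\tau^2\big)$. If also $\mathbb E[x_tx_{t'}^\top]=pp^\top$ for all $t\ne t'$, the same holds with*
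$$B=\frac{\lambda\zeta(\beta^2+\rho\zeta)}{2\mu}\,\eta^2\tau^2.$$

*Proof.* Let $y_t$ be the local iterates from $y_0=0$, and write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Applying (11) coordinatewise gives $\|g(x_t)\|_{L^2}\le\sqrt\lambda\zeta$, and $\|H(x_t-p)e\|_{L^2}\le\sqrt\lambda\beta$ for every unit vector $e$. The Hessians are symmetric, so by Cauchy–Schwarz,
$$\|\mathbb E[H(x_t-p)Y]\|\le\sqrt\lambda\beta\|Y\|_{L^2}\tag{12}$$
for any random vector $Y$.

Local steps are nonexpansive, so $\|y_t\|_{L^2}\le t\eta\sqrt\lambda\zeta$. By Taylor's theorem and balance,
$$\mathbb Ey_t=(I-\eta H(p))\,\mathbb Ey_{t-1}-\eta\xi_t,\qquad \|\xi_t\|\le\|\mathbb E[H(x_t-p)y_{t-1}]\|+\tfrac12\rho\lambda(\eta\tau\zeta)^2.$$
Then (12) gives $\|\xi_t\|\le\mu B$ for the first value of $B$.

Under the extra hypothesis, $\mathbb E[H(x_t-p)g(x_{t'})]=0$ for $t'<t$. We may therefore replace $y_{t-1}$ by $Y=y_{t-1}+\eta\sum_{t'<t}g(x_{t'})$ before applying (12). Since
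$$\|Y\|_{L^2}\le\eta\beta\sum_{t'<t}\|y_{t'-1}\|_{L^2}\le\tfrac12\eta^2\tau^2\beta\sqrt\lambda\zeta,$$
we obtain $\|\xi_t\|\le\mu B$ for the second value.

In both cases $\|\Phi(0)\|\le(1-(1-\eta\mu)^\tau)B$, and (2) completes the proof. ∎

By Jensen's inequality, every balanced round satisfies (11) with $\lambda=1$. We need a small $\lambda$ together with exactly uncorrelated slots, and use two tools to get them.

**Bundles.** To cut a set $S$ of devices into $P$ bundles, lay its members along $[0,1]$ as equal intervals. Divide $[0,1]$ into $P$ equal pieces, and give each piece the mixture proportional to its overlaps. Each bundle involves at most $|S|/P+2$ devices, and the bundles average to the uniform mixture on $S$. When $S=V$, Jensen's inequality shows that the average of $\langle h,\nu\rangle^2$ over the bundles $\nu$ is at most $\|h\|^2/n$.

**Pairwise independent labels.** Let $q\le Q$ be powers of two, and let $\phi$ be an additive map from $\mathbb F_Q$ onto a group $\Gamma$ of order $q$. For $(u,v)\in\Gamma\times\mathbb F_Q$, set
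$$f_{u,v}(z)=u+\phi(vz),\qquad z\in\mathbb F_Q.\tag{13}$$
If $(u,v)$ is uniform, these values are uniform and pairwise independent. Indeed, $f_{u,v}(z)$ is uniform given $v$, and $\phi(v(z-z'))$ is uniform for $z\ne z'$.

**Theorem 3 (Optimal bias at a given fan-in).** *Let $1\le\Delta\le n/2$ be an integer, and take the infimum of $\mathcal E$ over networks of fan-in at most $\Delta$ and schedules on them. For static schedules, the infimum is $\Theta(\eta/\Delta)$. For unrestricted schedules, it is*
$$\Theta(\eta/\Delta)\ \text{ if }\Delta\le0.99\sqrt n,\qquad\quad\Theta(\eta^2/\Delta)\ \text{ if }\Delta\ge6\tau\sqrt n.$$
*Each upper bound is attained by repeating one balanced round in which every device processes less than two units of data per slot.*

*Proof.* The lower bounds are (7), (9) and (10).

For the upper bound $O(\eta/\Delta)$ with $\Delta\le2$, do not offload and apply Lemma 1 with $\lambda=1$. For $\Delta\ge3$ and every $n$, Marcus, Spielman and Srivastava [17] provide a sum $A$ of $\Delta$ permutation matrices of size $n$ whose second singular value is at most $2\sqrt{\Delta-1}$. Use the columns of $A/\Delta$ as static mixtures with equal weights. Then (11) holds with $\lambda=4/\Delta$, and Lemma 1 applies.

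Now let $\Delta\ge6\tau\sqrt n$. Choose powers of two $n'$ and $q$ with
$$n/2<n'\le n,\qquad 2\tau n/\Delta\le q<4\tau n/\Delta,$$
and put $Q=n'/q$ and $d=\lfloor Q/\tau\rfloor$. Since $q^2<4n/9<n'$, we have $Q\ge q\ge\tau$. Consequently $d\ge Q/(2\tau)\ge\Delta/(16\tau^2)$.

Cut $V$ into $dq$ bundles $\nu_{l,y}$, indexed by $1\le l\le d$ and $y\in\Gamma$. Choose $\tau d$ distinct elements $z_{t,l}\in\mathbb F_Q$. Label $n'$ equally weighted devices by the pairs $(u,v)$, and give device $(u,v)$ the mixtures
$$x_t=\frac1d\sum_{l=1}^d\nu_{l,\,f_{u,v}(z_{t,l})}.$$
The other devices only supply data. The fan-in is at most
$$\tau d\Big(\frac n{dq}+2\Big)\le\frac{\tau n}q+2Q\le\frac{2\tau n}q\le\Delta,$$
and each load is at most $n/n'<2$.

The round is balanced, and its $\tau d$ random bundles are pairwise independent. Hence $\mathbb E[x_tx_{t'}^\top]=pp^\top$ for $t\ne t'$, and
$$\mathbb E\langle h,x_t-p\rangle^2\le\frac1{d^2q}\sum_{l,y}\langle h,\nu_{l,y}\rangle^2\le\frac{\|h\|^2}{dn}.$$
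Lemma 1 gives $\mathcal E\le 8\tau^4\zeta(\beta^2+\rho\zeta)\,\eta^2/(\mu\Delta)$. ∎

Timing is thus worth at most a constant factor on sparse networks, and a full power of $\eta$ on denser ones. For a large number $R$ of rounds, taking $\eta=2\ln R/(\mu\tau R)$ in the timed schedule gives excess loss $O(R^{-4}\log^4R)$ from a fixed starting point. Without offloading, FedAvg has worst-case excess loss $\Omega(R^{-2})$ [7].

Next, suppose the network is given. Call a round *consistent* if $M_1=p$. Let $\mathcal K$ be the convex hull of the matrices $M_2$ of the network's consistent rounds.

**Theorem 4 (Three classes of networks).** *Fix a network. As $\eta\to0$, the infimum of $\mathcal E$ over its schedules is*

- *zero if there is a hub;*
- *$\Theta(\eta^2)$ if there is no hub and $pp^\top\in\mathcal K$;*
- *$\Theta(\eta)$ if $pp^\top\notin\mathcal K$.*

*Here the constants may depend on the network.*

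*Proof.* See Appendix C. If $pp^\top\in\mathcal K$, we interleave rounds whose second-order terms in (5) cancel. Otherwise, a separating hyperplane lets us apply Theorem 1. ∎

**Fog use cases.** If two sources have no common recipient, the corresponding entry of every $M_2$ is zero, and the best bias is $\Theta(\eta)$. Among the topologies of [1], this includes hierarchies whose edge servers have separate sets of sensors. It also includes social networks of diameter at least three.

### C. Optimal Topologies

Let $\Delta_2(n,\tau)$ be the least fan-in of a network whose optimal bias is $O(\eta^2)$. By Theorem 4, this is the least fan-in for which $pp^\top\in\mathcal K$.

**Theorem 5 (Threshold for second-order bias).**

*(a) For fixed $\tau$, $\Delta_2(n,\tau)=(1+o(1))\sqrt n$ as $n\to\infty$.*

*(b) Let $n=q^2+q+1$ for an integer $q\ge2$, and let $\tau\le q+1$. Then $\Delta_2\ge q+1$. A network of fan-in $q+1$ has optimal bias $O(\eta^2)$ if and only if the sets $N_j$ are the lines of a projective plane of order $q$.*

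*(c) For all $n$ and $\tau$, we have $m/3\le\Delta_2\le12m$, where $m=\min\{n,\sqrt n+\tau\}$.*

*Proof.* Bounds (9) and (8) give
$$\Delta_2^2-\Delta_2+1\ge n,\qquad \Delta_2\ge\frac{n\tau}{n+\tau-1}\ge\frac{\min\{n,\tau\}}2.$$
These imply all three lower bounds. The constructions for (a) and (c) are in Appendix D.

For (b), suppose $pp^\top\in\mathcal K$. Then each pair of devices lies in some $N_j$. Since $n\binom{q+1}2=\binom n2$, every $N_j$ has $q+1$ elements and every pair occurs exactly once. This is a projective plane of order $q$.

Conversely, the incidence graph of a plane is regular and bipartite. By König's theorem, there are permutations $\sigma_0,\dots,\sigma_q$ with $N_j=\{\sigma_0(j),\dots,\sigma_q(j)\}$. For any indices $(l_1,\dots,l_\tau)$, let each $j$ process the data of $\sigma_{l_t}(j)$ in slot $t$. With equal weights, this round is balanced.

Averaging $M_2$ over tuples of distinct indices gives $(\mathbf 1\mathbf 1^\top-I)/(n(n-1))$. A constant tuple gives $I/n$. Combining these with weights $1-1/n$ and $1/n$ gives $pp^\top$. ∎

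In this schedule, each device sends one batch and receives one batch per slot. The lines can be assigned so that $j\notin N_j$, because the non-incidence graph is also regular and bipartite. Then no data is discarded.

For example, with the period $\tau=10$ used in [1], 91 devices attain second-order bias with ten incoming links each. In contrast, 111 devices cannot do so with fan-in eleven, because no plane of order ten exists [18].

### D. Least Squares

The barrier (10) comes from nonquadratic losses. For quadratic losses, more links cancel further orders.

**Theorem 6 (Higher orders and exact convergence).** *Let $2\le k\le\tau$.*

*(a) If the fan-in is less than $n^{1-1/k}$, every schedule has $\mathcal E_Q\ge cn^{-k}\eta^{k-1}$.*

*(b) Some network of fan-in at most $4\tau n^{1-1/k}$ has a balanced round whose repetition gives $\mathcal E_Q\le C\eta^k$. If $k=\tau$, it gives $\mathcal E_Q=0$ for every $\eta\le1/\beta$.*

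*Proof.* (a) At fan-in $\Delta$, the tensor $\bar M_k$ has at most $n\Delta^k<n^k$ nonzero entries. A zero entry gives $\|\bar M_k-p^{\otimes k}\|_*\ge n^{-k}$, and Theorem 1 applies.

(b) Let $q$ be the largest power of two with $q^k\le n$. If $q<\tau$, then $n<2\tau n^{1-1/k}$ and a hub suffices. Otherwise, cut $V$ into bundles $\nu_y$, $y\in\mathbb F_q$, and choose distinct $z_1,\dots,z_\tau\in\mathbb F_q$. Label $q^k$ equally weighted devices by the polynomials $f$ over $\mathbb F_q$ of degree less than $k$, and set $x_t=\nu_{f(z_t)}$. The fan-in is at most $\tau(n/q+2)\le4\tau n^{1-1/k}$.

By interpolation, any $k$ of the mixtures are independent, each with mean $p$. Every product in (3) with $l\le k$ therefore has expectation $H(p)^{l-1}g(p)=0$. Thus $\|\Phi(0)\|\le C\eta^{k+1}$, and $\Phi(0)=0$ if $k=\tau$. By (2), $\limsup_r\|w_r\|\le\|\Phi(0)\|/(\eta\mu)$. ∎

## V. A Worked Example

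We illustrate the results with an exactly solvable case rather than an experiment.

**Setup.** Place four devices at the corners of a square, linked along its sides, and take $\tau=2$. Each device keeps half of its data in every slot. In the static schedule, it exchanges a quarter with each neighbor in both slots. In the timed schedule, it exchanges half with its horizontal neighbor in slot 1 and half with its vertical neighbor in slot 2.

The two schedules have the same processing loads and the same traffic per link per round. With time-invariant costs, they have equal objective value under all three error models of [1].

**Results.** The row and column of a random device are independent. By (3), the timed schedule therefore converges exactly to the optimum for all admissible quadratic losses.

For comparison, give the top devices the loss $\frac34w^2+w$ and the bottom devices the loss $\frac14w^2-w$. The local curvatures are $1\pm\gamma/2$ and the local gradients at zero are $\pm\gamma$, where $\gamma=1$ without offloading and $\gamma=1/2$ under the static schedule. Hence
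$$\Phi(w)=\big((1-\eta)^2+\eta^2\gamma^2/4\big)w+\eta^2\gamma^2/2,$$
with fixed point $2\eta\gamma^2/(8-4\eta-\eta\gamma^2)$.

| Schedule | Mean of $g(x_t)^2$ over devices and slots | Error at $\eta=1/2$ |
|---|---|---|
| No offloading | $1$ | $2/11$ |
| Static | $1/4$ | $2/47$ |
| Timed | $1/2$ | $0$ |

The timed schedule has twice the gradient dissimilarity of the static one, yet has no bias. A similarity objective would rank these two schedules in the wrong order.

## VI. Conclusion and Future Work

We determined when one-hop offloading can cancel the leading bias of FedAvg. Static offloading needs a hub, whereas timed offloading needs only about $\sqrt n$ sources per device. Without a hub, second order is the limit for general losses, while least squares admits exact convergence at sublinear fan-in.

Several questions remain. First, for fan-in between $\Delta_2$ and $6\tau\sqrt n$, we know the order in $\eta$ but not the best coefficient. We also have not optimized the dependence of the constants on $\tau$. Second, our analysis assumes equal data rates and, for nonquadratic losses, exact gradients. Finally, our general constructions offload most of the data, so it would be useful to know the best bias under a traffic budget.

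## Appendix

### A. Proof of Theorem 1

Write $A\approx A'$ if $\|A-A'\|_*\le C\eta^{1-k}\mathcal E_Q$. Let $\partial_lA$ be the sum of $A$ over its $l$th index, and let $\partial=\sum_l\partial_l$. The maps $\partial_l$ do not increase $\|\cdot\|_*$, and tensoring with $p$ preserves it.

*The first index.* Fix $h_1,\dots,h_k\in[-1,1]^n$. In $\mathbb R^k$, take quadratic losses with
$$g_i=\frac\zeta2\big(h_1(i)-\langle h_1,p\rangle\big)e_1,\qquad H_i=aI+bK_i,$$
$$K_i=\frac12\sum_{l=2}^kh_l(i)\big(e_le_{l-1}^\top+e_{l-1}e_l^\top\big).$$
Since $\|K_i\|\le1$, these losses are admissible on the region $\mu+|b|\le a\le\beta-|b|$.

By (3), the $k$th coordinate of the vector in (6) is a polynomial in $(a,b)$ of degree at most $\tau-1$. It is bounded by $\eta\tau\beta\mathcal E_Q$ on this region, which has nonempty interior. All norms on the space of such polynomials are equivalent, so every coefficient has magnitude at most $C\eta\mathcal E_Q$.

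Only the term $l=k$ of (3) contributes to the coefficient of $a^0b^{k-1}$. A product of $k-1$ tridiagonal matrices reaches $e_k$ from $e_1$ along just one path. The coefficient is therefore
$$(-\eta)^k\binom\tau k2^{-k}\zeta\;\bar M_k\big(h_1-\langle h_1,p\rangle\mathbf 1,\,h_2,\dots,h_k\big).$$
Maximizing over $h_1,\dots,h_k$ gives $\bar M_k\approx p\otimes\partial_1\bar M_k$. This proves the theorem for $k=1$.

*The remaining indices.* We induct on $k$, and put $D=\bar M_k-p^{\otimes k}$. Each set of $k-1$ slots lies in $\tau-k+1$ sets of $k$ slots, so $\partial\bar M_k=k\bar M_{k-1}$. The induction hypothesis and $\eta\le1/\beta$ then give $\partial D\approx0$.

We know that $D\approx p\otimes U$ for some $U$. Suppose that $D\approx p^{\otimes l}\otimes U$ with $1\le l<k$. Then
$$0\approx\partial D\approx p^{\otimes(l-1)}\otimes\big(lU+p\otimes\partial U\big).$$
Thus $U\approx-p\otimes\partial U/l$, and $D\approx p^{\otimes(l+1)}\otimes U'$ for some $U'$. After $k-1$ steps, $D\approx u\,p^{\otimes k}$ for a scalar $u$. The entries of $D$ sum to zero, so $u\approx0$ and $D\approx0$. ∎

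### B. Proof of Theorem 2

Let $D=\bar M_2-pp^\top$, so that $\mathcal E\ge c\eta\|D\|_*$ by Theorem 1. Let $\epsilon$ be a uniformly random vector in $\{-1,1\}^n$.

*Bounds (7) and (8).* We have $\|D\|_*\ge\mathbb E_\epsilon[\epsilon^\top D\epsilon]=\operatorname{tr}\bar M_2-1/n$. For a static schedule, $\operatorname{tr}\bar M_2=\bar{\mathbb E}\|x_1\|^2\ge1/\Delta$. In general, $\sum_tx_t$ has mass $\tau$ on at most $\Delta$ coordinates, so
$$\operatorname{tr}\bar M_2=\frac{\bar{\mathbb E}\big[\|\sum_tx_t\|^2-\sum_t\|x_t\|^2\big]}{\tau(\tau-1)}\ge\frac{\tau^2/\Delta-\tau}{\tau(\tau-1)}=\frac{\tau-\Delta}{(\tau-1)\Delta}.$$

*Bound (9).* We may assume $S=\Delta^2-\Delta+1<n$. Let $s_i$ count $i$ together with the other devices that share some $N_j$ with it. Then $1\le s_i\le n$ and $\sum_is_i\le nS$. The function $\varphi(s)=s^{-1/2}(1-s/n)$ is convex and decreasing on $[1,n]$, with values in $[0,1]$.

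Row $i$ of $\bar M_2$ has at most $s_i$ nonzero entries. If its sum is $u_i$, its Euclidean distance from any constant vector is at least $u_i\sqrt{1/s_i-1/n}\ge u_i\varphi(s_i)$. Khintchine's inequality, $\mathbb E_\epsilon|\langle h,\epsilon\rangle|\ge\|h\|/\sqrt3$, gives
$$\sqrt3\,\|D\|_*\ge\sqrt3\,\mathbb E_\epsilon\|D\epsilon\|_1\ge\sum_iu_i\varphi(s_i).$$
Also $\|u-p\|_1=\|D\mathbf 1\|_1\le\|D\|_*$. Hence
$$(1+\sqrt3)\|D\|_*\ge\frac1n\sum_i\varphi(s_i)\ge\varphi(S)\ge\frac1\Delta\Big(1-\frac Sn\Big).$$

*Bound (10).* Put $a=(\mu+\beta)/2$, $b=\min\{\rho,(\beta-\mu)/2\}$ and $\psi(w)=\sqrt{1+w^2}-1$. Take scalar losses with
$$L_i'(w)=aw+b\psi(w)+g_i,\qquad g_i=\tfrac\zeta2\big(\epsilon_i-\langle\epsilon,p\rangle\big).$$
They are admissible because $|\psi'|,|\psi''|\le1$. With $\theta=1-\eta a\ge(\beta-\mu)/(2\beta)$, the local iterates from zero satisfy
$$y_\tau=-\eta\sum_{t=1}^\tau\theta^{\tau-t}\big(b\psi(y_{t-1})+g(x_t)\big).$$
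Averaging over $\epsilon$ removes the terms $g(x_t)$. Since $\psi\ge0$,
$$-\mathbb E_\epsilon y_\tau\ge\eta b\theta^{\tau-2}\,\mathbb E_\epsilon\psi(y_1).$$
Here $y_1=-\frac{\eta\zeta}2\langle\epsilon,x_1-p\rangle$ has magnitude at most $\zeta/\beta$, so $\psi(y_1)\ge cy_1^2$. Therefore
$$-\mathbb E_\epsilon y_\tau\ge c\eta^3\|x_1-p\|^2\ge c\eta^3(1/\Delta-1/n).$$
Apply $\bar{\mathbb E}$, fix a value of $\epsilon$ that achieves at least the average, and use (6). ∎

### C. Proof of Theorem 4

A hub can run gradient descent on the global loss, which has zero bias. Without a hub, (10) gives $\Omega(\eta^2)$. On any network, assigning each source to one permitted recipient gives a balanced round, and Lemma 1 gives $O(\eta)$. Two bounds remain.

*Upper bound when $pp^\top\in\mathcal K$.* Write $pp^\top=\sum_l\alpha_lM_2^{(l)}$ as a finite convex combination over consistent rounds. After $R$ rounds, define the deficit of type $l$ as $\alpha_lR$ minus the number of times it has been used. Always schedule a type of largest deficit. The deficits sum to zero and never fall below $-1$, so they stay bounded.

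By (5), $\Phi_r(0)=\eta^2b_r+O(\eta^3)$, where $b_r$ is bounded and depends only on the losses and the type of round $r$. Its $\alpha$-average is $\binom\tau2H(p)g(p)=0$. Thus $z_r=\eta^2\sum_{r'<r}b_{r'}$ is $O(\eta^2)$ uniformly in $r$. By (2), $\Phi_r(z_r)=z_{r+1}+O(\eta^3)$, so
$$\|w_{r+1}-z_{r+1}\|\le(1-\eta\mu)\|w_r-z_r\|+O(\eta^3).$$
All estimates are uniform over admissible losses, and $\mathcal E=O(\eta^2)$ follows.

*Lower bound when $pp^\top\notin\mathcal K$.* The possible weights and mixtures form a compact set, so $\mathcal K$ is compact. Choose a linear functional $\Lambda$ with $\Lambda(M-pp^\top)\ge2$ for all $M\in\mathcal K$. By compactness, there is $\delta>0$ such that every round with $\|M_1-p\|_\infty\le\delta$ has $\Lambda(M_2-pp^\top)\ge1$.

If all but finitely many rounds of a schedule are of this kind, then $\Lambda(\bar M_2-pp^\top)\ge1$. Theorem 1 gives $\mathcal E=\Omega(\eta)$.

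Otherwise, some $i$ has $|M_1(i)-1/n|>\delta$ in infinitely many rounds. Take scalar quadratic losses with curvature $\mu$ and gradient vector $(g_1,\dots,g_n)=\zeta(e_i-p)$. In those rounds, (2) and (5) give
$$|w_{r+1}|+|w_r|\ge|\Phi_r(0)|\ge\eta\tau\zeta\delta-O(\eta^2).$$
Again $\mathcal E=\Omega(\eta)$. In both cases the constant is independent of the schedule. ∎

### D. Constructions for Theorem 5

In each part, we exhibit consistent rounds whose matrices $M_2$ average to $pp^\top$.

**Part (a).** Fix $\tau$, put $K=4\tau$, and let $n$ be large. Let $q$ be the largest prime with $q^2+K^\tau q\le n$. By the prime number theorem, $q=(1-o(1))\sqrt n$.

Partition $V$ into groups $V_z$, $z\in\mathbb F_q$, of size $q$ or $2q$, except for at most one of intermediate size. Let $m_z=|V_z|/n$, and let $p_z$ be the uniform mixture on $V_z$. Then $p=\sum_zm_zp_z$.

*Step 1: The network.* Cut each $V_z$ into $q$ bundles $\nu_{z,y}$, $y\in\mathbb F_q$. Label $q^2$ devices by $(u,v)\in\mathbb F_q^2$, and give device $(u,v)$ access to $\nu_{z,u+vz}$ for every $z$. Outside the exceptional group, a bundle involves exactly $|V_z|/q$ devices. The fan-in of these devices is therefore at most $n/q+2=(1+o(1))\sqrt n$.

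For each $z$, also cut $V_z$ into $K$ bundles. Assign one further device to each of the $K^\tau$ sequences of these bundles, with weight $m_z^2/K^\tau$ in every round. These devices have fan-in at most $\tau(2q/K+2)\le q$. Together they contribute $\sum_zm_z^2p_z$ to $M_1$ and $\sum_zm_z^2p_zp_z^\top$ to $M_2$.

*Step 2: Weights for sets of groups.* We claim there are weights $\alpha_S\ge0$ on the $\tau$-element sets $S\subset\mathbb F_q$ with
$$\sum_{S\supseteq\{z,z'\}}\alpha_S=\tau(\tau-1)m_zm_{z'}\qquad(z\ne z').\tag{14}$$
We use local corrections of the kind employed for fractional clique decompositions [19].

Start from the weights $\tau!\prod_{z\in S}m_z=\Theta(q^{-\tau})$. The left side of (14) then equals the right side times the probability that $\tau-2$ independent draws from $m$ are distinct and avoid $z,z'$. The shortfall $e_{zz'}$ is therefore $O(q^{-3})$.

For each set $W\subset\mathbb F_q$ of $\tau+2$ elements, solve
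$$\sum_{\{z,z'\}\subseteq S\subset W}\delta^W_S=e_{zz'}\Big/\binom{q-2}\tau\qquad\text{for all pairs }\{z,z'\}\subset W.$$
Identifying $S$ with the pair $W\setminus S$, the matrix of this system is the adjacency matrix of the Kneser graph on pairs. Its eigenvalues are $\binom\tau2$, $1-\tau$ and $1$, so the solution exists and is $O(q^{-\tau-3})$.

Each pair lies in $\binom{q-2}\tau$ sets $W$, so adding all the corrections gives (14). Each $S$ lies in $O(q^2)$ sets $W$, so its weight changes by $O(q^{-\tau-1})$ and stays positive. This proves the claim.

*Step 3: The rounds.* Summing (14) over $z'$ gives
$$\sum_{S\ni z}\alpha_S=\tau m_z(1-m_z)\qquad(z\in\mathbb F_q).\tag{15}$$
The nonnegative solutions of these $q$ equations form a polytope whose vertices have at most $q$ nonzero entries. Choose a random vertex $\alpha'$ with mean $\alpha$.

Assign distinct, uniformly random slopes $v$ to the sets $S$ in the support of $\alpha'$, and order each $S$ uniformly as $(z_1,\dots,z_\tau)$. For every $u$, give device $(u,v)$ weight $\alpha'_S/q$ and mixtures $x_t=\nu_{z_t,u+vz_t}$. Devices with unused slopes sit out.

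For every outcome, these devices contribute $\sum_zm_z(1-m_z)p_z$ to $M_1$, by (15). Together with Step 1, this shows that the weights sum to one and $M_1=p$.

For uniform $(u,v)$, the values $u+vz$ are pairwise independent. By (14), the expected contribution of these devices to $M_2$ is thus $\sum_{z\ne z'}m_zm_{z'}p_zp_{z'}^\top$. Adding the contribution from Step 1 gives $pp^\top$.

**Part (c).** A hub always gives $\Delta_2\le n$. Let $n'$ be the power of two in $(n/2,n]$. If $\tau>n'$, the hub already proves the bound.

Otherwise, let $Q$ be the least power of two that is at least $\max\{\tau,\sqrt{n'}\}$. Then $Q\le n'$ and $q=n'/Q\le Q$. Cut $V$ into $n'$ bundles $\nu_{z,y}$, indexed by $\mathbb F_Q\times\Gamma$. Each involves at most three devices. Put $p_z=\frac1q\sum_y\nu_{z,y}$, choose distinct $z_1,\dots,z_\tau\in\mathbb F_Q$, and label $n'$ equally weighted devices by $(u,v)$ as in (13).

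Define one round for each $(a,b)\in\mathbb F_Q^2$:

- If $a=0$, device $(u,v)$ uses $p_v$ in every slot.
- If $a\ne0$, it uses $x_t=\nu_{Z_t,f_{u,v}(Z_t)}$, where $Z_t=v+az_t+b$.

Rounds of the first kind are balanced because the $p_v$ average to $p$. Those of the second kind are balanced because $(u,v)\mapsto(Z_t,f_{u,v}(Z_t))$ is a bijection. The fan-in is at most $3(Q+q)\le12\max\{\tau,\sqrt n\}$.

Now average over $(a,b)$. The rounds with $a=0$ contribute $Q^{-2}\sum_zp_zp_z^\top$ to $M_2$. Given $a\ne0$, the pair $(Z_t,Z_{t'})$ for $t\ne t'$ is uniform over distinct elements and independent of $(u,v)$. By the pairwise independence of (13), these rounds contribute $Q^{-2}\sum_{z\ne z'}p_zp_{z'}^\top$. The total is $pp^\top$. ∎
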